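# Dimension thresholds and optimal weights for linear regression in incomplete longitudinal surveys

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We estimate linear GEE coefficients at the root-$n$ rate from incomplete panels with proportionally many covariates and no sparsity.
- Near a Gaussian reference panel, we find the exact dimension threshold and the exact minimax variance.
- The optimal weights are matrices that depend on which two variables are being multiplied.
- The optimal working covariance is in general not the error covariance.

**Abstract.** Attrition, rotation and split questionnaires leave a longitudinal survey with many patterns of observed variables and waves. We ask how many covariates such a survey can support, and how it should be weighted. We treat linear estimating equations with independently selected subjects, known response probabilities, and bounded numbers of waves and questionnaire modules. Under bounded moments of all orders, a well-conditioned Gram matrix and a spectral condition, we construct a root-$n$ normal estimator and a consistent standard error. The number of covariates may be proportional to $n$, and neither sparsity nor complete cases are needed. We then study Gaussian panels near a reference law with independent variables, where response is ignorable within strata. There, root-$n$ estimation is possible if and only if an explicit matrix of Cramér–Rao bounds has spectral radius below one. The same matrix gives the local minimax variance, which our estimator attains.

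*Keywords:* Attrition; Generalized estimating equations; Minimax variance; Sampling weights; Working covariance

## 1. Introduction

A longitudinal survey rarely observes every variable on every subject at every wave. Subjects are selected with unequal probabilities, some drop out, and parts of the questionnaire may go only to subsamples. The usual analysis attaches survey weights to the generalized estimating equations (GEE) of [9]; see [3].

Wang, Wang and Wang [17] added a penalty to these equations and studied variable selection in fixed dimension. A version based on quadratic inference functions is given in [6]. The authors of [17] also report experiments with half as many covariates as subjects. They leave two questions open: how the data should be weighted, and how the working covariance should be chosen when correlation, high dimension and the design act together.

With $d$ covariates and $n$ subjects, an unbiased estimating equation can have a solution with bias of order $d/n$. Under sparsity, missing covariates can be handled by penalization [10]. Without sparsity, and for complete independent observations, bias correction gives root-$n$ inference for $d=o(n^{2/3})$ [5]. The widest range we found in the literature is $d\log^2n=o(n)$ [4], which needs only four moments. The inversion bias caused by sampling rows of a known matrix is studied in [12], and dense linear models with $d/n>1$ in [11]. These results do not say what an incomplete panel can support.

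In this paper we answer this question for the identity link, with independently selected subjects and known response probabilities. Theorem 1 gives root-$n$ inference for $d$ proportional to $n$, under moment, conditioning and spectral assumptions but no distributional model.

Theorem 2 is the main result. Divide the covariates into modules of sizes $d_1,\dots,d_q$. Let $\tau_{ab}$ be the Cramér–Rao bound, per subject, for one standardized cross-moment between modules $a$ and $b$. Near a Gaussian reference panel with independent variables, root-$n$ estimation is possible exactly when the limit of the matrix

$$(\tau_{ab}\,d_b/n)_{a,b=1}^q$$

has spectral radius below one. The theorem also gives the minimax variance and the weights that attain it. Thus the capacity of a panel is a region of module sizes, and is not described by one effective sample size.

Several ingredients are borrowed. Estimating polynomials in a Gram matrix by chains of distinct observations is the method of [4,8,14]. The use of self-avoiding chains of logarithmic length to reach a sharp threshold, with color coding [1] for computation, is taken from work on community detection [7]. For a single cross-moment, our weights are efficient augmented weights in the sense of [15]. The lower bound combines the idea of Bhattacharyya's inequality [2] with second-moment calculations for randomly oriented covariance perturbations, as in [13,16].

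Section 2 gives the setting, the estimator and the theorems. Section 3 treats computation and standard errors. Section 4 works out four designs, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

### 2.1. General setting

Subject $i$ has a response $y_i\in\mathbb R^m$ over $m$ waves and an $m\times d$ covariate matrix $X_i=(X_i^1,\dots,X_i^q)$, where $X_i^a$ has $d_a$ columns. We call the response module $0$. Module $a$ is observed at a set of waves $O_{ia}$, which may be empty. The design weight $w_i$ turns expectations under the sampling law into population expectations. It may depend on the response.

The subjects are independent and identically distributed. This covers independent unequal-probability draws from a superpopulation. It also covers Poisson sampling from an i.i.d. population of size $n$, by giving unsampled units empty patterns. A cluster of bounded size can be treated as one subject.

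Let $W$ be the inverse of a fixed working covariance matrix. The parameter is the root of the population GEE,

$$\beta=J^{-1}\gamma,\qquad J=E(wX^TWX),\qquad \gamma=E(wX^TWy).\tag{1}$$

If the population satisfies $E(y\mid X)=X\beta_0$, then $\beta=\beta_0$ for every $W$. We do not assume this.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_p$ for the $L^p$ norm.

### 2.2. Matrix-weighted GEE

For each pair of modules, let $\Omega_i^{ab}=(\Omega_i^{ba})^T$ be an observable $m\times m$ matrix that vanishes outside $O_{ia}\times O_{ib}$. Define a $d\times d$ matrix $\Phi_i$ and a $d$-vector $g_i$ through their blocks,

$$\Phi_i^{ab}=(X_i^a)^T\Omega_i^{ab}X_i^b,\qquad g_i^a=(X_i^a)^T\Omega_i^{a0}y_i .$$

The weights are *unbiased* if $E\Phi_i=J$ and $Eg_i=\gamma$. One such choice multiplies each entry of $w_iW$ by the indicator that both cells are observed, divided by its known conditional probability. The matrices $\Phi_i$ may be indefinite.

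### 2.3. The estimator

Instead of solving $\sum_i(g_i-\Phi_i\beta)=0$, we iterate, using a different subject at each step. For a tuple $\mathbf i=(i_1,\dots,i_L)$ of distinct subjects, put $\beta^{(0)}=0$ and

$$\beta^{(k)}=\beta^{(k-1)}+\eta\,\bigl(g_{i_k}-\Phi_{i_k}\beta^{(k-1)}\bigr),\qquad k=1,\dots,L.\tag{2}$$

The estimator $\widehat\beta$ is the average of $\beta^{(L)}(\mathbf i)$ over all such tuples.

### 2.4. Asymptotic results

Put $\Psi_i=J^{-1/2}(\Phi_i-J)J^{-1/2}$ and $s_i=J^{-1/2}(g_i-\Phi_i\beta)$. Define a self-adjoint operator on $d\times d$ matrices by

$$\mathcal S[A]=n^{-1}E(\Psi_iA\Psi_i),$$

and let $\rho_n$ be its norm with respect to $\|\cdot\|_F$. We assume the following.

**(C1)** The numbers $m$ and $q$ are fixed and $d\le Cn$. The weights are unbiased and $\|\Omega_i^{ab}\|\le C$.

**(C2)** For every $p$, each row $z$ of each $X_i^a$ satisfies $\|v^Tz\|_p\le C_p|v|$ for all $v$, and $E|y_i|^p\le C_p$.

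**(C3)** The eigenvalues of $J$ lie in $[\lambda_0,1/\eta]$, for constants $\lambda_0,\eta>0$.

**(C4)** $\rho_n\le\rho$ for a constant $\rho<1$.

For a unit vector $c$, let $u=J^{-1/2}c$, $V=E(s_is_i^T)$ and $D=E(\Psi_ius_i^T)$, and put

$$\sigma_n^2=\bigl\langle V,(I-\mathcal S)^{-1}[uu^T]\bigr\rangle+n^{-1}\bigl\langle D,(I-\mathcal S)^{-1}[D^T]\bigr\rangle.\tag{3}$$

**Theorem 1.** *Assume (C1)–(C4). There is a constant $L_0$ such that, for $L_0\log n\le L\le\log^2n$, the following hold uniformly over $c$ and over all laws with the same constants.*

*(i) We have $u^TVu-o(1)\le\sigma_n^2\le C$. Every fixed moment of $\sqrt n\,c^T(\widehat\beta-\beta)$ differs by $o(1)$ from the corresponding moment of $N(0,\max(\sigma_n^2,0))$. In particular, if $\liminf u^TVu>0$, then*

$$\sqrt n\,c^T(\widehat\beta-\beta)/\sigma_n\to N(0,1).$$

*(ii) Let $\lambda_n=n^{-1/2+\epsilon}$ with $\epsilon>0$ fixed. With probability tending to one, the set $\{k:|\widehat\beta_k|>\lambda_n\}$ contains every $k$ with $|\beta_k|>2\lambda_n$ and no $k$ with $\beta_k=0$.*

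We now describe the model in which the limits can be found exactly. Each subject has an observed stratum $h$ from a fixed finite set, with design weight $w_h$. The pattern $O$ is independent of $(X,y)$ given $h$. The joint law of $(h,O)$ is known and fixed.

In stratum $h$, the trajectory over the waves of variable $k$ in module $a$ is $R_{ha}^{1/2}\xi_k$. Here $R_{ha}$ is a fixed serial covariance matrix, which may be singular. The class $\mathcal P_\varepsilon$ consists of all laws under which, given $h$, the vector $(\xi_k)_k\in\mathbb R^{m(d+1)}$ is centered Gaussian with covariance $I+E_h$, where $\|E_h\|\le\varepsilon$. The *reference law* has $E_h=0$. The strata may have different regressions, so the design is informative. We scale the covariates so that $J=I$ at the reference law.

Observing module $a$ at the waves $O_a$ amounts to observing $P_a\xi_k$ for its variables. Here $P_a=P_a(h,O)$ is the orthogonal projection on the span of the columns of $R_{ha}^{1/2}$ indexed by $O_a$. For $a\ge1$ and $b\ge0$, let $\Lambda_h^{ab}$ be the minimum-norm solution of

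$$E\bigl(P_a\Lambda_h^{ab}P_b\mid h\bigr)=w_hR_{ha}^{1/2}WR_{hb}^{1/2},\tag{4}$$

and put $\Lambda_h^{0a}=(\Lambda_h^{a0})^T$. The *efficient weights* are any weights with

$$R_{ha}^{1/2}\Omega^{ab}R_{hb}^{1/2}=P_a\Lambda_h^{ab}P_b.$$

They are unbiased throughout $\mathcal P_\varepsilon$. Define

$$\tau_{ab}=E\|P_a\Lambda_h^{ab}P_b\|_F^2=E\bigl\langle\Lambda_h^{ab},\,w_hR_{ha}^{1/2}WR_{hb}^{1/2}\bigr\rangle.\tag{5}$$

Giving two variables the cross-covariance $t\Lambda_h^{ab}$ changes their entry of $J$ or $\gamma$ by $t\tau_{ab}$. The Fisher information for $t$ at zero is $\tau_{ab}$. The efficient weights estimate that entry with variance $\tau_{ab}$, so $\tau_{ab}$ is its Cramér–Rao bound.

**(C5)** Equation (4) is solvable, every $\tau_{ab}$ is positive, and $d_a/n\to\kappa_a\in(0,\infty)$.

Let $\mathbf A=(\tau_{ab}\kappa_b)_{a,b=1}^q$, with spectral radius $\varrho$, and let $\tau_0=(\tau_{a0})_{a=1}^q$. Suppose that covariate 1 belongs to module 1. Write

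$$\mathcal R_n(\varepsilon)=\inf_{\widehat\theta}\ \sup_{\mathcal P_\varepsilon}\ nE(\widehat\theta-\beta_1)^2,$$

where the infimum is over all estimators.

**Theorem 2.** *Assume the Gaussian model above and (C5).*

*(i) If $\varrho<1$, then*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\mathcal R_n(\varepsilon)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathcal R_n(\varepsilon)=\sigma_*^2:=\bigl[(I-\mathbf A)^{-1}\tau_0\bigr]_1 .$$

*This value is attained by $\widehat\beta_1$ with the efficient weights, $\eta=1/2$ and $L$ as in Theorem 1.*

*(ii) If $\varrho\ge1$, then $\mathcal R_n(\varepsilon)\to\infty$ for every $\varepsilon\in(0,1)$. Moreover, for every $t_0>0$ and every rule for estimating the sign of $\beta_1$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_\varepsilon:\ |\beta_1|\ge t_0/\sqrt n}\ \mathrm{pr}(\text{wrong sign})\ge\tfrac12 .$$

*In particular, no estimator is uniformly root-$n$ consistent on $\mathcal P_\varepsilon$.*

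The series $\sigma_*^2=\tau_{10}+\sum_b\tau_{1b}\kappa_b\tau_{b0}+\cdots$ starts with the fixed-dimensional efficiency bound. Each later term is the cost of a chain of indirect associations between covariate 1 and the response. The same weights minimize every term.

## 3. Implementation

### 3.1. Algorithm and choice of weights

For each stratum and pair of modules, (4) is a linear system in $m^2$ unknowns. It may be solved with working values of the serial covariances. If those values are nonsingular, the resulting weights are unbiased whether or not the values are correct. Theorem 1 then applies as long as its other conditions hold.

The average defining $\widehat\beta$ has about $n^L$ terms, but it need not be enumerated. Give the subjects independent uniform colors from $\{1,\dots,L\}$. Keep the tuples that use every color, and multiply their contribution by $L^L/L!$. Recursion (2), summed over subsets of colors, evaluates this quantity in $O(2^Lnd)$ operations.

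**Proposition 1.** *Under the conditions of Theorem 1, the mean over $\lceil n^2e^{2L}\rceil$ independent colorings approximates $c^T\widehat\beta$ with mean squared error $O(n^{-2})$. For $L=\lceil L_0\log n\rceil$, the total time is polynomial in $n$.*

### 3.2. Standard error estimation

Let $F(\mathbf i)=c^T\beta^{(L)}(\mathbf i)$. We use the unbiased variance estimator for a U-statistic (see [18]),

$$\widehat v=(c^T\widehat\beta)^2-\operatorname*{Ave}_{\mathbf i\cap\mathbf i'=\emptyset}F(\mathbf i)F(\mathbf i').$$

**Proposition 2.** *Under the conditions of Theorem 1, $E(n\widehat v-\sigma_n^2)^2\to0$. Hence Wald intervals based on $\widehat v$ have asymptotically exact coverage when $\liminf u^TVu>0$.*

## 4. Examples

All examples use the model of Theorem 2. The response has a nonsingular serial covariance $R_0$ and is observed whenever any covariate is. The first three examples have a single stratum. Inequalities between $d$ and $n$ refer to the limiting ratios.

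### 4.1. Example 1: attrition

Take two waves, one module with unit variances and serial correlation $r$, and $W=I/2$. A subject is retained at wave two with probability $\pi$, and $\delta_i$ is the retention indicator. The solution of (4) gives

$$\Omega_i^{11}=\tfrac12\operatorname{diag}\Bigl(1+r^2-\frac{r^2\delta_i}{\pi},\ \frac{\delta_i}{\pi}\Bigr).$$

Root-$n$ estimation is possible exactly when

$$d<\frac{4n}{(1+r^2)^2+(1-r^4)/\pi}.$$

A single longitudinal weight discards the dropouts. Applied to the remaining data, Theorem 2 gives the threshold $2\pi n/(1+r^2)$, whatever estimator is used. For $r=0.8$ and $\pi=0.5$, the two thresholds are $1.03n$ and $0.61n$. In this case the efficient first-wave weight of a retained subject is $0.18$, and that of a dropout is $0.82$.

### 4.2. Example 2: split questionnaires

Take one wave, and let $\pi_{ab}>0$ be the probability that modules $a$ and $b$ are both asked. Then $\tau_{ab}=1/\pi_{ab}$. Suppose there are three equal modules and each subject answers a random two. There is no complete case, yet root-$n$ estimation is possible exactly when $d<2n/5$.

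### 4.3. Example 3: permanent and transitory covariates

Take a complete panel and $W=I/m$. Module 1 is constant over time and module 2 is serially independent. Then $\tau_{11}=1$ and $\tau_{12}=\tau_{22}=1/m$. The condition $\varrho<1$ becomes

$$\kappa_1<1,\qquad \kappa_2<\frac{m^2(1-\kappa_1)}{m(1-\kappa_1)+\kappa_1}.$$

This boundary is curved. For $m>1$ it lies strictly inside the region $\kappa_1+\kappa_2<m$, $\kappa_1<1$, in which pooled least squares is defined.

### 4.4. Example 4: choice of the working covariance

Take a complete stratified panel with one module, whose nonsingular serial covariance $R$ is common to the strata, as is $R_0$. Let $\Delta=E(w_h^2)$, and scale $W$ so that $\operatorname{tr}(WR)=1$. Theorem 2 gives

$$\sigma_*^2(W)=\frac{\Delta\operatorname{tr}(WRWR_0)}{1-\kappa\Delta\operatorname{tr}(WRWR)}$$

when the denominator is positive. Put $t=\sigma_*^2(W)$ and $G=R_0+\kappa tR$, so that $t=\Delta\operatorname{tr}(WRWG)$. The Cauchy–Schwarz inequality gives

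$$1=\{\operatorname{tr}(WR)\}^2\le\operatorname{tr}(WRWG)\operatorname{tr}(RG^{-1}),$$

with equality exactly when $W\propto G^{-1}$. Hence, if $\kappa\Delta<m$, the best working covariance is proportional to

$$R_0+\kappa t_*R,\qquad\text{where}\quad t_*\operatorname{tr}\{R(R_0+\kappa t_*R)^{-1}\}=\Delta,$$

and the minimal variance is $t_*$.

The classical choice $W\propto R_0^{-1}$ is optimal only if $R\propto R_0$ or in the limit $\kappa\to0$. Otherwise its threshold is strictly smaller, so it can make root-$n$ estimation of (1) impossible where another choice allows it. This comparison concerns procedures that stay valid without the marginal mean model.

## 5. Discussion

Near the Gaussian reference panel, the weighting problem reduces to finitely many classical efficiency problems, one for each pair of modules. Their solutions determine the admissible dimensions, the minimax variance and an estimator that attains it.

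The results have definite limits. They cover the identity link, independent selections and known response probabilities. Fixed-size designs without replacement and estimated weights are not treated. Theorem 1 is distribution-free, but it assumes more moments than [4]. The converse and the exact constant are proved only near a Gaussian law with independent variables. Finally, the polynomial in Proposition 1 can have high degree, and we make no claim about finite-sample performance.

## Appendix

### A.1. Technical details

Call a random vector $z\in\mathbb R^d$ a *row* if $\|v^Tz\|_p\le C_p|v|$ for all $p$ and $v$. By (C1)–(C3), $|\beta|\le C$. The matrix $J^{-1/2}\Phi_iJ^{-1/2}$ is a sum of boundedly many terms $fz\tilde z^T$, where $z,\tilde z$ are rows and $f$ is bounded. Likewise $s_i$ is a sum of boundedly many terms $fz$, where $f$ has bounded moments.

**Lemma A.1.** *Let $z,\tilde z,z'$ be rows, with $z'$ independent of $z$. For $f\in L^2$ and deterministic $A,v,v'$,*

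$$|E(fz)|+\|E(fz\tilde z^T)\|\le C\|f\|_2,\qquad \|z^TA\tilde z\|_2\le C\sqrt n\,\|A\|_F,$$

$$\bigl\||z|\bigr\|_p\le C_p\sqrt n,\qquad \|z^TAz'\|_p\le C_p\sqrt n\,\|A\|,\qquad \|E(\Psi vv'^T\Psi)\|_F\le C\sqrt n\,|v||v'|.$$

**Proof.** The first bound follows by testing against unit vectors and applying Hölder's inequality. It gives $\|E(fz\tilde z^T)\|_F\le C\sqrt n\|f\|_2$, whose dual is the second bound. The third is Minkowski's inequality for $\sum_kz_k^2$, and the fourth follows from it by conditioning on $z'$. For the last, expand both factors $\Psi$ and use the Frobenius bound just obtained. ∎

Fix $\theta\in[1/2,1)$. A *chain* of length $j$ is a kernel

$$u^T\Psi_1B\Psi_2B\cdots\Psi_{j-1}B\,t_j,\qquad t_j=s_j\ \text{ or }\ t_j=\Psi_jv .$$

Here $u,v,B$ are deterministic, possibly complex, and bounded in norm, with $B=B^T$ and $\rho_n\|B\|^2\le\theta$. For $j=1$ the kernel is $u^Tt_1$. Its U-statistic is its average over tuples of distinct subjects.

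Take $p$ such U-statistics $U_1,\dots,U_p$, of lengths $j_1,\dots,j_p\le\log^2n$, and let $M=\sum_kj_k$. Grouping the $M$ positions by subject gives

$$E\prod_{k=1}^p\sqrt n\,U_k=\sum_{\mathcal Q}c_{\mathcal Q},\qquad c_{\mathcal Q}=n^{|\mathcal Q|-M+p/2}\{1+O(M^2/n)\}\,T_{\mathcal Q}.\tag{A.1}$$

The sum is over partitions $\mathcal Q$ of the positions whose classes contain at most one position from each chain. The term $T_{\mathcal Q}$ is the expected product of the kernels when each class is assigned its own subject. Since $\Psi$ and $s$ are centered, we may assume that every class has size at least two. Call $\mathcal Q$ *regular* if it matches the chains in pairs, position by position, in the same or the opposite order.

**Lemma A.2.** *Every regular $\mathcal Q$ satisfies $|c_{\mathcal Q}|\le C\theta^{M/2}$, and for large $n$*

$$\sum_{\mathcal Q\ \mathrm{not\ regular}}|c_{\mathcal Q}|\le C\theta^{M/2}n^{-1/(100p)},$$

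*where $C$ depends on $p$ but not on the lengths. Consequently $\|\sqrt n\,U\|_p\le C_p\theta^{j/2}$ for a chain of length $j\le\log^2n$.*

**Proof.** Regard the classes as vertices, and join consecutive positions of each chain by an edge. There are $M-p$ edges. A vertex is *large* if its size is at least three. An edge between two vertices of size two is *double* if a second edge joins the same vertices, and *simple* otherwise. Let $\nu$ be the number of edges that are not double, and $\nu_1$ the number of large vertices. Then $\mathcal Q$ is regular exactly when $\nu=\nu_1=0$.

*Step 1: counting.* The connected components under double edges are paths, possibly single vertices. Call them segments. Cutting the chains at the $\nu$ other edges leaves $\nu+p$ intervals, and each segment is formed by identifying two or more intervals. The cuts, the grouping of the intervals and their orientations determine $\mathcal Q$. So there are at most $(2M)^{2(\nu+p)}$ partitions with a given $\nu$, and each has at most $\nu+p$ segments.

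*Step 2: reduction.* In each segment with $\ell\ge4$ vertices, integrate out the $\ell-2$ interior vertices. Each contributes the operator $\mathcal C=E(\Psi\otimes\Psi)$, of norm $n\rho_n$. Orientation is immaterial because $\Psi$ and $B$ are symmetric. At most $3(\nu+p)$ vertices remain.

At a remaining vertex, replace each occurrence of $\Psi$ by $J^{-1/2}(\Phi-\Phi')J^{-1/2}$, with a fresh independent copy $\Phi'$ attached to that vertex. This does not change the expectation. Expanding into rows writes $T_{\mathcal Q}$ as a sum of at most $C^{\nu+p}$ expected products. Each product has factors of three kinds.

- Each vertex gives a factor with bounded moments.
- Each remaining edge gives a factor $z^TBz'$, whose $L^{p'}$ norms are $O(\sqrt n)$.
- Each long segment gives a factor
$$(z\otimes\tilde z)^T(B\otimes B')\{\mathcal C(B\otimes B')\}^{\ell-2}(z'\otimes\tilde z'),$$
where $z,\tilde z$ belong to one end and $z',\tilde z'$ to the other.

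In the third kind, apply the last bound of Lemma A.1 to the two outermost copies of $\mathcal C$, and operator norms to the rest. The factor is at most $Cn(n\theta)^{\ell-4}|z||\tilde z||z'||\tilde z'|$. Its $L^{p'}$ norms are therefore $O(n^{\ell-1}\theta^\ell)$. We treat it as one edge of the reduced graph.

*Step 3: gain from simple edges.* Choose simple edges greedily so that no edge of the reduced graph touches two of the chosen edges. Vertices of size two have degree at most four, so each choice rules out at most 32 simple edges. If $\nu_2$ edges are chosen, then

$$\nu\le2p\nu_1+32\nu_2\le32p(\nu_1+\nu_2).$$

Condition on all vertices that are not endpoints of chosen edges. The expectation then factorizes over the chosen edges. For one such edge, let $f$ and $f'$ be the products of the other factors at its two endpoints. The endpoints are independent, so Lemma A.1 gives

$$|E(fz^TBz'f')|\le C\|f\|_2\|f'\|_2 .$$

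Thus a chosen edge costs $O(1)$ in place of $O(\sqrt n)$. Each of $f$ and $f'$ has at most four factors, so its conditional $L^2$ norm is bounded by the product of their conditional $L^8$ norms.

Every resulting factor depends on at most two vertices, and each vertex occurs in at most $2p+1$ factors. The factors therefore split into a bounded number of families, within which no vertex is shared. Use Hölder's inequality across families and independence within them. This bounds the expectation by the product of the $L^{p'}$ norms of the factors, for some $p'$ depending only on $p$.

At most $3p(\nu+p)$ positions lie outside long segments, and $\theta\ge1/2$. Hence

$$|T_{\mathcal Q}|\le C^{\nu+p}\,\theta^{M/2}\,n^{(M-p-\nu_2)/2}.$$

Since $|\mathcal Q|\le(M-\nu_1)/2$, (A.1) gives

$$|c_{\mathcal Q}|\le C^{\nu+p}\,\theta^{M/2}\,n^{-(\nu_1+\nu_2)/2}.$$

*Step 4: summation.* For regular $\mathcal Q$ this is the first claim. Otherwise $\nu_1+\nu_2\ge\max(\nu,1)/(32p)$. Summing with the count from Step 1 and $M\le p\log^2n$ proves the second claim. For the last, take $p$ even and use $p/2$ copies each of $U$ and its complex conjugate. ∎

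### A.2. Proof of Theorem 1

Recursion (2) reads $\beta^{(k)}-\beta=(I-\eta\Phi_{i_k})(\beta^{(k-1)}-\beta)+\eta J^{1/2}s_{i_k}$. Expand each factor as $(I-\eta J)-\eta J^{1/2}\Psi J^{1/2}$, and average over tuples.

Let $\Gamma$ be the circle $|z-1/\eta|=1/\eta-\delta$. It encloses the spectrum of $J$ but not zero when $0<\delta<\lambda_0$. On $\Gamma$, the matrix $B(z)=J(z-J)^{-1}$ satisfies $\|B(z)\|\le(1-\delta/\lambda_0)^{-1}$. By (C4), we can fix $\delta$ and $\theta<1$ so that $\rho_n\|B(z)\|^2\le\theta$ on $\Gamma$.

For any matrices $A_1,\dots,A_j$, the part of $\prod(I-\eta J-\eta A)$, a product of $k$ factors, in which $A_1,\dots,A_j$ appear in this order is

$$\frac1{2\pi i}\oint_\Gamma(1-\eta z)^k(z-J)^{-1}A_1(z-J)^{-1}\cdots A_j(z-J)^{-1}\,dz .$$

This follows by expanding the resolvents in powers of $I-\eta J$. Therefore

$$c^T(\widehat\beta-\beta)=\sum_{j=1}^L\frac1{2\pi i}\oint_\Gamma\frac{1-(1-\eta z)^L}{z}\,U_j(z)\,dz-\sum_{j=0}^L\frac1{2\pi i}\oint_\Gamma(1-\eta z)^L\,U_j'(z)\,dz.\tag{A.2}$$

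Here $U_j(z)$ and $U_j'(z)$ are the U-statistics with kernels

$$u^TB\Psi_1B\cdots\Psi_{j-1}Bs_j\qquad\text{and}\qquad u^TB\Psi_1B\cdots\Psi_jBJ^{1/2}\beta,$$

where $B=B(z)$.

On $\Gamma$ we have $|1-\eta z|=1-\eta\delta$. By Lemma A.2, the terms containing $(1-\eta z)^L$ have total $L^p$ norm $O\{(1-\eta\delta)^L\}$. This is $O(n^{-2})$ for large $L_0$.

The remaining integrand $U_j(z)/z$ is $O(|z|^{-2})$ at infinity, and its only pole outside $\Gamma$ is at zero. Since $B(0)=-I$,

$$c^T(\widehat\beta-\beta)=\sum_{j=1}^L(-1)^{j-1}U_j+O_{L^p}(n^{-2}),\tag{A.3}$$

where $U_j$ has kernel $u^T\Psi_1\cdots\Psi_{j-1}s_j$.

Consider two copies of this kernel. Matching them in the same order gives $T_{\mathcal Q}=n^{j-1}\langle V,\mathcal S^{j-1}[uu^T]\rangle$. For $j\ge2$, the opposite order gives $T_{\mathcal Q}=n^{j-2}\langle D,\mathcal S^{j-2}[D^T]\rangle$. Dividing by $n^{j-1}$ and summing over $j$ gives (3). By Lemma A.2, the sum is bounded and its tail beyond $L$ is negligible. The $U_j$ are orthogonal, so $\sigma_n^2\ge n\operatorname{Var}U_1-o(1)=u^TVu-o(1)$.

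Now expand the $p$th power of (A.3). The regular partitions give $(p-1)(p-3)\cdots1\cdot(\sigma_n^2)^{p/2}+o(1)$ for even $p$, and nothing for odd $p$. The other partitions contribute $o(1)$, because $\theta^{M/2}$ is summable over the lengths. This proves the moment statement, and normality follows by the method of moments.

For (ii), Markov's inequality gives $\mathrm{pr}(\max_k|\widehat\beta_k-\beta_k|>\lambda_n)\le C_p\,d\,n^{-\epsilon p}$. Take $p>1/\epsilon$. ∎

### A.3. Proof of Theorem 2

**Upper bound.** At the reference law, $\beta=0$ and $J=I$. For variables $k$ and $l$ in modules $a$ and $b$, we have $\Phi_{kl}=\xi_k^TP_a\Lambda_h^{ab}P_b\xi_l$. Apply the Gaussian fourth-moment formula given $(h,O)$. One of its three pairings gives

$$\mathcal S_0[A]=\operatorname{diag}_a\Bigl(n^{-1}\sum_b\tau_{ab}\operatorname{tr}(A^{bb})\,I_{d_a}\Bigr).$$

The other two pairings and the centering multiply $A_{kl}$ or $A_{lk}$ by $O(1/n)$. Thus $\|\mathcal S-\mathcal S_0\|=O(1/n)$.

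The operator $\mathcal S_0$ is self-adjoint, and its nonzero eigenvalues are those of $(\tau_{ab}d_b/n)$. Hence $\rho_n\to\varrho$. Also $V=\operatorname{diag}_a(\tau_{a0}I_{d_a})$, and $D=0$ because $y$ is centered and independent of $X$ given $(h,O)$. Write (3) as

$$\sigma_n^2=u^TVu+\bigl\langle V,(I-\mathcal S)^{-1}\mathcal S[uu^T]\bigr\rangle+n^{-1}\bigl\langle D,(I-\mathcal S)^{-1}[D^T]\bigr\rangle.\tag{A.4}$$

Here $\|V\|_F=O(\sqrt n)$ and $\|\mathcal S[uu^T]\|_F=O(n^{-1/2})$, so $\mathcal S$ may be replaced by $\mathcal S_0$ with error $o(1)$. For $u$ equal to the first basis vector, this gives

$$\sigma_n^2\to\sum_{j\ge0}(\mathbf A^j\tau_0)_1=\sigma_*^2 .$$

Couple any law in $\mathcal P_\varepsilon$ with the reference law by applying $(I+E_h)^{1/2}$ to $\xi$. Each row then changes by $O(\varepsilon)$ times a row, and $\|J-I\|+|\beta|=O(\varepsilon)$. The first two bounds of Lemma A.1 are linear in each row. They show that $\mathcal S$, $V$, $D$ and $n\mathcal S[uu^T]$ each change by $O(\varepsilon)$ in operator norm. For the three matrices, the change in Frobenius norm is therefore $O(\varepsilon\sqrt n)$.

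So (C1)–(C4) hold uniformly on $\mathcal P_\varepsilon$ for small $\varepsilon$, and (A.4) changes by $O(\varepsilon)$. Theorem 1(i) gives the upper bound.

**Lower bound.** We hide chains of associations in random directions.

*Step 1: the perturbations.* Fix $\ell_0$. A *word* of length $\ell\le\ell_0$ is a sequence $\mathbf a=(a_0,\dots,a_\ell)$ with $a_0=1$, $a_\ell=0$ and all other entries in $\{1,\dots,q\}$. Put

$$\tau_{\mathbf a}=\prod_{k=1}^{\ell}\tau_{a_{k-1}a_k},\qquad \kappa_{\mathbf a}=\prod_{k=1}^{\ell-1}\kappa_{a_k},\qquad S=\sum_{\mathbf a}\tau_{\mathbf a}\kappa_{\mathbf a}=\sum_{j<\ell_0}(\mathbf A^j\tau_0)_1 .$$

By the Perron–Frobenius theorem, as $\ell_0\to\infty$, $S$ tends to $\sigma_*^2$ if $\varrho<1$ and to infinity otherwise.

A *block* consists of a word, amplitudes $t_1,\dots,t_\ell\in\{-\alpha,\alpha\}$, and a frame of $\ell_0$ orthonormal vectors in each covariate module. The frames are orthogonal to the coordinate of covariate 1.

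Let $\zeta_0$ be the vector $\xi$ of covariate 1, and $\zeta_\ell$ that of the response. Call these two *visible*. For $0<k<\ell$, let the *hidden* vector $\zeta_k$ be the linear combination of the $\xi$'s in module $a_k$ given by its $k$th frame vector. In stratum $h$, the block adds the cross-covariances

$$\operatorname{Cov}(\zeta_{k-1},\zeta_k)=t_k\,n^{-e_k/4}\,\Lambda_h^{a_{k-1}a_k},\qquad k=1,\dots,\ell,$$

where $e_k$ is the number of visible vectors among $\zeta_{k-1},\zeta_k$.

We superpose $K$ blocks, some possibly empty, with mutually orthogonal and jointly Haar-distributed frames. The numbers $\ell_0$, $\alpha$ and $K$ are fixed as $n\to\infty$. Constants below may depend on $\ell_0$. The total perturbation has norm $O(\alpha)+o(1)$, so the law lies in $\mathcal P_\varepsilon$ for small $\alpha$.

By (5), link $k$ adds $t_kn^{-e_k/4}\tau_{a_{k-1}a_k}$ to the corresponding entry of $J$ or $\gamma$. The hidden part of $J$ is block diagonal, with one tridiagonal matrix for each block. Eliminating it shows that $\sqrt n\,\beta_1=\sum_{\text{blocks}}\vartheta+o(1)$, where an empty block has $\vartheta=0$ and otherwise

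$$\vartheta=(-1)^{\ell-1}\tau_{\mathbf a}\,t_1\cdots t_\ell\,\{1+O(\alpha^2)\}.\tag{A.5}$$

*Step 2: the effect of one block.* Fix $K-1$ blocks, and let $P_0$ be the resulting law of the observed sample. Let $\mathcal L_{\mathbf a,\mathbf t}$ be the likelihood ratio for adding one more block, averaged over its frames. We claim that, uniformly in the fixed blocks and for small $\alpha$,

$$E_0(\mathcal L_{\mathbf a,\mathbf t}\mathcal L_{\mathbf a',\mathbf t'})\to E\exp\Bigl(\tfrac12\sum t_{kl}\,t'_{k'l'}\,\tau_{a_ka_l}\,Z_{kk'}Z_{ll'}\Bigr).\tag{A.6}$$

The sum runs over oriented links $(k,l)$ of the first word and $(k',l')$ of the second, and $t_{kl}$ is the amplitude of the link. We set $Z_{00}=Z_{\ell\ell'}=1$. For hidden positions with $a_k=a'_{k'}$, the $Z_{kk'}$ are independent $N(0,1/\kappa_{a_k})$. All other $Z_{kk'}$ are zero.

To prove this, condition on two independent sets of frames and on a subject's $(h,O)$. For centered Gaussian densities,

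$$\int p_{\Sigma+E}\,p_{\Sigma+E'}/p_\Sigma=\det(I-\Sigma^{-1}E\Sigma^{-1}E')^{-1/2}.$$

Here $\Sigma$ is the covariance of the observed vector under $P_0$. The projections $P_a$ act identically on all variables of a module, so they commute with the choice of frames.

Compress $\Sigma^{-1}$ to the visible vectors and the directions orthogonal to the fixed frames. By the Schur complement formula, the result is block diagonal. It equals $I+O(n^{-1/2})$ on the visible vectors and $I$ on the rest. After the visible coordinates are rescaled by $n^{1/4}$, the determinant becomes

$$\det(I-n^{-1}HZ_nH'Z_n^T).$$

The matrix $H$ has blocks $t_{kl}P_{a_k}\Lambda_h^{a_ka_l}P_{a_l}$ on the links, and $H'$ is defined similarly. The matrix $Z_n$ is $I+O(n^{-1/2})$ on the visible vectors. Its hidden blocks are $\sqrt n$ times the inner products of the two frames, multiplied by $I_m$.

These scaled inner products are uniformly sub-Gaussian, are bounded by $\sqrt n$, and converge jointly to the $Z_{kk'}$. Average over $(h,O)$ and take the $n$th power. By (5), the result converges in distribution to the exponential in (A.6). It is bounded by $\exp\{C\alpha^2(1+\|Z_n\|^2)\}$, which is uniformly integrable for small $\alpha$. This proves (A.6).

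The right side of (A.6) is analytic in the amplitudes near zero. Consider the coefficient of $\prod_kt_k\prod_kt'_k$. Each contribution matches the links of the two words one to one. The first links must be matched, since $Z_{0k'}=0$ for $k'\ne0$. For words of length at least two, this produces a factor $Z_{11}$. It has mean zero unless it occurs again, which forces the second links to be matched, and so on. Hence the coefficient is $\tau_{\mathbf a}/\kappa_{\mathbf a}$ if $\mathbf a=\mathbf a'$, and zero otherwise.

*Step 3: two priors for a block.* Let $\omega>0$ satisfy $\omega\sum_{\mathbf a}\kappa_{\mathbf a}\alpha^{-\ell}\le1$. Under the prior $\Pi_\pm$, choose the word $\mathbf a$ with probability $\omega\kappa_{\mathbf a}\alpha^{-\ell}$, and the empty block otherwise. Choose the amplitudes uniformly subject to $\pm\vartheta>0$. By (A.5),

$$E_\pm\vartheta=\pm\omega\{S+O(\alpha^2)\},\qquad E_\pm\vartheta^2\le C\alpha\omega.\tag{A.7}$$

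The corresponding likelihood ratios satisfy

$$\mathcal L_+-\mathcal L_-=2\omega\sum_{\mathbf a}(-1)^{\ell-1}\kappa_{\mathbf a}\,\alpha^{-\ell}\operatorname*{Ave}_{\mathbf t}\bigl\{\operatorname{sgn}(t_1\cdots t_\ell)\,\mathcal L_{\mathbf a,\mathbf t}\bigr\}.$$

The signed averages keep only those monomials in (A.6) that are odd in every amplitude. Step 2 therefore gives

$$\lim_{n\to\infty}E_0(\mathcal L_+-\mathcal L_-)^2=4\omega^2\{S+O(\alpha^2)\}.\tag{A.8}$$

*Step 4: switching blocks one at a time.* Start with all $K$ blocks drawn independently from $\Pi_-$, and switch them one by one to $\Pi_+$. Let $r_n^2$ be the supremum of $nE(\widehat\theta-\beta_1)^2$ over $\mathcal P_\varepsilon$, for any estimator $\widehat\theta$.

At each switch, condition on the other blocks. Then $P_0$ belongs to $\mathcal P_\varepsilon$ and $E_0(\mathcal L_+-\mathcal L_-)=0$. By the Cauchy–Schwarz inequality and (A.8), the mean of $\sqrt n\,\widehat\theta$ changes by at most

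$$2\omega r_n\bigl[\{S+O(\alpha^2)\}^{1/2}+o(1)\bigr].$$

At both ends, this mean is within $r_n$ of the prior mean of $\sqrt n\,\beta_1$. With (A.7) and $r=\liminf r_n$, we obtain

$$K\omega\{S+O(\alpha^2)\}\le r+K\omega r\{S+O(\alpha^2)\}^{1/2}.$$

Let $K\to\infty$, then $\alpha\to0$, then $\ell_0\to\infty$. This gives $r^2\ge\sigma_*^2$ when $\varrho<1$, and $r=\infty$ when $\varrho\ge1$.

For the statement on signs, let $\varrho\ge1$ and take $\omega=S^{-3/4}/K$, with $K$ large enough for Step 3. By (A.8) and the triangle inequality, the limiting total variation distance between the two extreme mixtures is at most $S^{-1/4}\{1+O(\alpha^2)\}$. By (A.7), under these mixtures $\sqrt n\,\beta_1$ has limiting mean $\pm S^{1/4}\{1+O(\alpha^2)\}$ and limiting variance $O(\alpha)$.

Choose $\ell_0$ so that $S^{1/4}>2t_0$, and let $\alpha\to0$. Every rule then has worst-case limiting error at least $(1-S^{-1/4})/2$ on $\{|\beta_1|\ge t_0/\sqrt n\}$. Letting $\ell_0\to\infty$ completes the proof. ∎

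### A.4. Proofs of Propositions 1 and 2

For Proposition 1, the colored estimator has conditional mean $\widehat\beta$ given the data. Expand it as in (A.2). Each chain term, and the constant term, is multiplied by a number in $[0,e^L]$. This number depends only on the coloring and on the set of subjects in the chain.

Terms with different sets of subjects are orthogonal. Lemma A.2 therefore bounds the second moment of the colored estimator of $c^T\beta$ by $Ce^{2L}$. Averaging over independent colorings gives the claim.

For Proposition 2, $\widehat v$ is unbiased for $\operatorname{Var}(c^T\widehat\beta)$, so $E(n\widehat v)=\sigma_n^2+o(1)$. Also $\widehat v$ is unchanged when a constant is subtracted from $F$. Hence it is a sum, over pairs of centered terms in (A.2), of expressions $UU'-U\odot U'$. Here $\odot$ denotes the average of the product over disjoint tuples.

Expand $E(n\widehat v)^2$ as in (A.1), with four chains. Each $c_{\mathcal Q}$ receives one extra factor for chains 1 and 2, and one for chains 3 and 4. Such a factor equals one if the two chains share a vertex, and is $O(L^2/n)$ otherwise.

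By Lemma A.2, the partitions that are not regular contribute $o(1)$, as do all terms containing $(1-\eta z)^L$. Among the regular partitions, only those pairing chain 1 with 2 and chain 3 with 4 survive. They sum to $\sigma_n^4+o(1)$. Thus $\operatorname{Var}(n\widehat v)\to0$. ∎
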